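# Cross-Validating Every Quantile: Staircases, Crossing and Bias Cancellation in Spline Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the number of knots in a spline quantile regression be chosen by $V$-fold cross-validation separately at each quantile level. This paper asks how the resulting estimators behave when they are put together. We take a scalar regressor, equally spaced knots, a fixed $V$, and quantile functions so smooth that the order of the spline determines the bias. As a function of the level, the rescaled number of knots converges locally to the random staircase that describes shocks in Burgers turbulence. Its fluctuations at distinct levels are asymptotically independent.

Two consequences follow. First, unless the optimal number of knots is constant over some range of levels, the fitted quantiles cross at any given interior point by an amount of the order of the standard error. We find the limit law of this amount. Second, integrating over levels, as one does to estimate a trimmed mean, cancels the smoothing bias. The integrated estimator is asymptotically normal with mean zero at almost every point, without undersmoothing. In location models with nonnegative weights, it asymptotically beats the oracle that picks the best common number of knots. Its limiting $L_2$ loss, for given $V$, is largest under equal sample splitting.

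## 1 Introduction

Empirical work with quantile regression (Koenker and Bassett, 1978) rarely stops at one quantile. Curves fitted at many levels are plotted together, compared and averaged. This paper studies what these operations produce when each curve has been tuned by cross-validation.

Let $h_0(x,\tau)$ be the $\tau$th conditional quantile of $Y$ given $X=x$, where $x\in[0,1]$ and $\tau$ ranges over a nondegenerate compact interval $\mathcal T\subset(0,1)$. Let $\mathcal H_k$ be the space of splines of order $m\ge2$ (degree $m-1$) with simple knots at $1/k,\dots,(k-1)/k$. With $\rho_\tau(u)=(\tau-1\{u\le0\})u$, define for $J\subset\{1,\dots,n\}$

$$L_J(h,\tau)=|J|^{-1}\sum_{i\in J}\rho_\tau(Y_i-h(X_i)),\qquad \hat h_{J,k}(\cdot,\tau)\in\arg\min_{h\in\mathcal H_k}L_J(h,\tau).$$

We write $\hat h_k$ for the full-sample estimator. Split the sample into folds $I_1,\dots,I_V$ of sizes $n_j$, with complements $I_{-j}$ of sizes $n_{-j}$. Given a candidate set $\mathcal K=\{\underline\kappa,\dots,\bar\kappa\}$, let

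$$\hat k_V(\tau)\in\arg\min_{k\in\mathcal K}V^{-1}\sum_{j=1}^VL_{I_j}\big(\hat h_{I_{-j},k}(\cdot,\tau),\tau\big),\qquad \hat h(x,\tau)=\hat h_{\hat k_V(\tau)}(x,\tau).\tag{1.1}$$

We call $\hat h$ the cross-validated quantile process.

The paper that prompted this one, cited as [CVQ], analyzes (1.1) at a single level. It bounds the excess check loss by $1+o_p(1)$ times that of the oracle, multiplied by

$$C_V=nV^{-1}\sum_{j=1}^Vn_{-j}^{-1},$$

a constant that equal folds minimize. Arlot (2008) showed for least squares that a fixed $V$ does cost a constant factor. Finer analyses of cross-validation, such as Hall and Marron (1987) for kernels and Maillard (2021) for trigonometric series, also treat one smoothing problem at a time.

The theory of series quantile *processes* (Chao, Volgushev and Cheng, 2017; Belloni et al., 2019) uses one nonrandom dimension for all levels. Centered limits for series estimators are usually obtained by undersmoothing or by explicit bias correction (Cattaneo, Farrell and Feng, 2020). We know of no published limit theory for the process (1.1).

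We develop one for fixed $V$, assuming that $\partial_x^mh_0$ is smooth and does not vanish identically at any level. Put $k_n=n^{1/(2m+1)}$, so that the estimation error has order $k_n^{-m}$. Near a level at which the optimal $k$ has nonzero slope, $\hat k_V(\tau)$ moves by random steps of height $k_n^{3/4}(\log n)^{-1/4}$ and length $(k_n\log n)^{-1/4}$ in order of magnitude. Each step puts a given point $x$ at a new, independent position between two knots. As $\tau$ varies, the estimator therefore runs through all positions of the knot grid relative to $x$. This makes the fitted quantiles cross. It also means that, for bounded weights $\omega$ and irrational $x$,

$$k_n^m\int_{\mathcal T}\omega(\tau)\{\hat h(x,\tau)-h_0(x,\tau)\}\,d\tau\to_dN(0,\Omega(x)),\tag{1.2}$$

although the integrated squared bias and variance are of the same order at every single level.

Several ingredients come from earlier work. The Bernoulli form of the spline bias is due to Barrow and Smith (1978) and Zhou, Shen and Wolfe (1998). The limiting staircase was found by Kida (1979) and derived rigorously for the Burgers equation by Molchanov, Surgailis and Woyczynski (1995). Integrals of regression quantiles go back to Koenker and Portnoy (1987). Deliberate averaging over grid positions underlies the methods of Scott (1985) and Coifman and Donoho (1995); (1.2) says that cross-validation does this averaging by itself.

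Section 2 states the results, Section 3 applies them to the design simulated in [CVQ], and Section 4 concludes. Proofs are in the Appendix.

**Notation.** We write $\|h\|_2^2=E[h(X)^2]$, $\{s\}$ for the fractional part of $s$, and $\phi,\Phi$ for the standard normal density and distribution function. "W.p.a.1" means with probability approaching one. Minimizers may be selected in any jointly measurable way.

## 2 The V-fold Cross-Validated Quantile Process

Let $f(y|x)$ be the conditional density of $Y$. Put $f_\tau(x)=f(h_0(x,\tau)|x)$, $g_\tau(x)=\partial_x^mh_0(x,\tau)$ and $\sigma_\tau^2=\tau(1-\tau)$.

**Assumption 2.1.** (i) The data are i.i.d., and $X$ has a Lipschitz density $p>0$ on $[0,1]$. (ii) $f(y|x)$ is bounded and Lipschitz in $y$, uniformly in $x$. (iii) $f_\tau(x)$ and $g_\tau(x)$ exist and are continuously differentiable on $[0,1]\times\mathcal T$. (iv) For every $\tau\in\mathcal T$, $f_\tau>0$ and $g_\tau\not\equiv0$.

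**Assumption 2.2.** (i) $V\ge2$ is fixed, the same nonrandom folds are used at all levels, and each $n_j/n$ has a positive limit. (ii) $\underline\kappa=o(k_n)$, $k_n=o(\bar\kappa)$ and $\bar\kappa\log n=o(n^{1/2})$.

No moments of $Y$ are needed. Heteroscedasticity, unequal folds and $\underline\kappa=1$ are allowed. In limiting formulas, $C_V$ stands for its limit.

Let $K(s,t)$ be the kernel of the orthogonal projection of $L_2(\mathbb R)$ onto the splines of order $m$ with integer knots. With $\mathrm{Ber}_m$ the $m$th Bernoulli polynomial, define

$$\beta(s)=-\frac{\mathrm{Ber}_m(\{s\})}{m!},\qquad \bar K(v)=\int_0^1K(s,s+v)\,ds,\qquad\theta_m=\int\bar K^2 .$$

Lemma A.1 shows that $\theta_m<1$. The bias and variance constants are

$$B(\tau)=E[g_\tau^2f_\tau]\int_0^1\beta^2,\qquad S(\tau)=\sigma_\tau^2\int_0^1f_\tau^{-1}.$$

Cross-validation aims at the minimizer of $R(k,\tau)=nB(\tau)k^{-2m}+C_VS(\tau)k$, which is

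$$k^*(\tau)=\left(\frac{2mnB(\tau)}{C_VS(\tau)}\right)^{1/(2m+1)}.$$

Put $\lambda_\tau=\lim k^*(\tau)/k_n$ and $\nu_\tau=\partial_\tau\log\lambda_\tau$.

The fluctuations of $\hat k_V$ depend on the folds through the weights $a_i=n/(Vn_j)$ for $i\in I_j$ and

$$a_{il}=\frac{n^2}{V}\sum_{j=1}^V\left[\frac{1\{i,l\notin I_j\}}{n_{-j}^2}-\frac{1\{\text{exactly one of }i,l\text{ is in }I_j\}}{n_jn_{-j}}\right].\tag{2.1}$$

Let $A_1=n^{-1}\sum_ia_i^2$ and $A_2=n^{-2}\sum_{i\ne l}a_{il}^2$. For equal folds, $A_1=1$ and $A_2\to C_V^3+C_V^2/V$. Define

$$\gamma_\tau=\frac{2A_1C_V\sigma_\tau^2S(\tau)}{m}\frac{E[g_\tau^2]}{E[g_\tau^2f_\tau]}+2(1-\theta_m)A_2\sigma_\tau^4\int_0^1f_\tau^{-2},$$

$$\delta_n^2=\frac{k^*(\tau)^{3/2}}{(2m+1)C_VS(\tau)}\left(\frac{2\gamma_\tau}{3\log k_n}\right)^{1/2},\qquad \ell_n=\frac{\delta_n}{k^*(\tau)}.$$

For $x\in(0,1)$, the *phase* $\{kx\}$ is the position of $x$ between two knots. Let $\mathbb S_x$ be the closure of the set of phases in the circle $\mathbb R/\mathbb Z$, and let $\mathbb U_x$ be the uniform law on it. The set $\mathbb S_x$ is the whole circle if $x$ is irrational, and has $q$ points if $x$ has lowest denominator $q$.

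Take a Poisson process of points $(y,z,s)$ with intensity $dy\,e^{-z}dz\,\mathbb U_x(ds)$. Let $(\mathsf y(t),\mathsf s(t))$ be the first and last coordinates of the point that maximizes $z-(y-t)^2/2$. Then $\mathsf y$ is a nondecreasing step function, $\mathsf y(t)-t$ is standard normal, and the steps carry i.i.d. marks with law $\mathbb U_x$.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold. Fix $x\in(0,1)$ and an interior level $\tau$, and put $\hat k_t=\hat k_V(\tau+t\ell_n)$.*

*(i) In the sense of finite-dimensional distributions in $t$,*
$$\left(\frac{\hat k_t-k^*(\tau)}{\delta_n},\ \{\hat k_tx\}\right)\to_d\big(\mathsf y(\nu_\tau t),\ \mathsf s(\nu_\tau t)\big).$$
*The convergence holds jointly at finitely many distinct levels, with independent limits.*

*(ii) For $T>0$, the number of distinct values of $\hat k_t$ on $[0,T]$ converges in distribution to that of $\mathsf y(\nu_\tau t)$. With $t_0=|\nu_\tau|T$,*
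$$P(\hat k_0=\hat k_T)\to\int_{\mathbb R}\left[\frac{\Phi(y)}{\phi(y)}+\frac{\Phi(t_0-y)}{\phi(t_0-y)}\right]^{-1}dy .$$

**Remark 2.1.** If $\nu_\tau\ne0$, the target $k^*$ passes through a number of integers of order $\delta_n\to\infty$ over the range in (ii). Cross-validation uses only $O_p(1)$ values there. The theorem counts values rather than switches, and it allows $\hat k_V$ to alternate between two values near a jump.

We next describe the fitted quantiles at $x$. Let $\mathbb W(dv,\tau)$ be Gaussian, white in $v$ and a Brownian bridge in $\tau$. On $\mathcal T\times\mathbb S_x$ define the continuous Gaussian field

$$\mathbb G(\tau,s)=\lambda_\tau^{-m}g_\tau(x)\beta(s)+\frac{\lambda_\tau}{f_\tau(x)\sqrt{p(x)}}\int K(s,s+\lambda_\tau v)\,\mathbb W(dv,\tau).$$

The depth of quantile crossing at $x$ is

$$\mathcal C_n(x)=\sup_{\tau\le\tau'}\{\hat h(x,\tau)-\hat h(x,\tau')\}.$$

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold and fix $x\in(0,1)$.*

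*(i) $k_n^m\sup_\tau|\hat h(x,\tau)-h_0(x,\tau)|\to_d\max_{\mathcal T\times\mathbb S_x}|\mathbb G|$.*

*(ii) If $\lambda_\tau$ is not constant on any subinterval of $\mathcal T$, then*
$$k_n^m\,\mathcal C_n(x)\to_d\max_{\tau\in\mathcal T}\ \max_{s,s'\in\mathbb S_x}\{\mathbb G(\tau,s)-\mathbb G(\tau,s')\},$$
*and the limit is almost surely positive.*

*(iii) If instead one possibly data-dependent $\tilde k$ with $\log(\tilde k/k_n)=O_p(1)$ is used at all levels, the depth of crossing is $o_p(k_n^{-m})$.*

**Remark 2.2.** Every nondecreasing function is at uniform distance at least $\mathcal C_n(x)/2$ from $\hat h(x,\cdot)$. Under (ii), any monotonization therefore changes the process at first order in the uniform norm. By contrast, rearrangement is first-order negligible for processes with a continuous limit and a strictly increasing target (Chernozhukov, Fernández-Val and Galichon, 2010).

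For a bounded measurable weight $\omega$, put

$$\mu_0(x)=\int_{\mathcal T}\omega(\tau)h_0(x,\tau)\,d\tau,\qquad\hat\mu(x)=\int_{\mathcal T}\omega(\tau)\hat h(x,\tau)\,d\tau .$$

A constant weight with integral one gives the conditional trimmed mean. Define

$$\Omega(x)=\iint\frac{\omega(\tau)\omega(\tau')(\tau\wedge\tau'-\tau\tau')}{p(x)f_\tau(x)f_{\tau'}(x)}\left[\lambda_\tau\lambda_{\tau'}\int\bar K(\lambda_\tau v)\bar K(\lambda_{\tau'}v)\,dv\right]d\tau\,d\tau'.\tag{2.2}$$

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, for every irrational $x\in(0,1)$,*
$$k_n^m\{\hat\mu(x)-\mu_0(x)\}\to_dN(0,\Omega(x)).$$
*If $x\in(0,1)$ is rational with lowest denominator $q$, the limit is normal with mean $q^{-m}\beta(0)\int\omega(\tau)\lambda_\tau^{-m}g_\tau(x)\,d\tau$.*

**Remark 2.3.** By Lemma A.4, $\hat k_V(\tau)/k_n\to_p\lambda_\tau$ uniformly in $\tau$. Substituting it in (2.2), along with estimators of $p(x)$ and $f_\tau(x)$ that are consistent uniformly in $\tau$, gives a consistent variance estimator. When $\Omega(x)>0$, the usual normal interval then has correct asymptotic coverage at irrational $x$. This holds for each fixed distribution; we claim no uniformity over a smoothness class.

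Let $\hat\mu_k=\int\omega(\tau)\hat h_k(\cdot,\tau)\,d\tau$ be the integrated estimator that uses the same $k$ at all levels.

**Theorem 2.4.** *Under Assumptions 2.1 and 2.2, $k_n^{2m}\|\hat\mu-\mu_0\|_2^2\to_pE[\Omega(X)]$. Suppose also that $Y=h(X)+u$ with $u$ independent of $X$, that $\omega\ge0$, and that $\int\omega=1$. Then, for a constant $c_\omega$,*

$$\frac{\|\hat\mu-\mu_0\|_2^2}{\min_{k\in\mathcal K}\|\hat\mu_k-\mu_0\|_2^2}\to_pc_\omega\le\frac{2m}{2m+1}\,\theta_m\,C_V^{-1/(2m+1)}<1.\tag{2.3}$$

*The bound on $c_\omega$ is approached as $\omega$ concentrates at a point.*

**Remark 2.4.** The three factors in (2.3) have separate sources. The first is the removal of the bias. The second is the variance saved by averaging over phases. The third arises because $V$-fold cross-validation picks too few knots, which carries no first-order penalty once the bias is gone.

**Remark 2.5.** The bracket in (2.2) is homogeneous of degree one in $\lambda$. Hence $\Omega$ is proportional to $C_V^{-1/(2m+1)}$ in every model covered by Assumption 2.1. The ranking of splitting schemes suggested by the single-level bound of [CVQ] is thus reversed for $\hat\mu$.

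## 3 An Example

The simulations in [CVQ] use $Y=\frac12\sin(2\pi X)+u$, with $X$ uniform on $[-1,1]$ and $u$ an independent standard normal. After rescaling $X$, Assumption 2.1 holds for cubic splines ($m=4$). Here

$$\lambda_\tau\propto\left\{\frac{\phi(\Phi^{-1}(\tau))^2}{\tau(1-\tau)}\right\}^{1/9}$$

is analytic and nonconstant, so all four theorems apply under Assumption 2.2. The three splitting schemes of [CVQ] give the following values.

| Scheme | Single-level bound $C_V$ | Bound (2.3) |
|---|---|---|
| 2-fold, equal | $2$ | $0.823\,\theta_4$ |
| 5-fold, shares $0.1,0.1,0.2,0.2,0.4$ | $23/18$ | $0.865\,\theta_4$ |
| 5-fold, equal | $5/4$ | $0.867\,\theta_4$ |

These entries are computed from the formulas, not simulated. The step length has order $n^{-1/36}(\log n)^{-1/4}$, so the limits may be approached very slowly.

## 4 Conclusion

For smooth quantile functions and equally spaced knots, tuning each quantile separately randomizes the position of the knots across levels. Suprema over levels see every position, jumps see differences between positions, and integrals see their average. The same mechanism thus produces crossing and removes bias. Several regressors, growing $V$ and less smooth quantile functions are not covered here.

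## References

[CVQ] Manuscript on the $V$-fold cross-validated series estimator of a conditional quantile function, Theorems 2.1–2.4. The copy consulted shows no title or authors.

Arlot, S. (2008): "V-fold Cross-Validation Improved: V-fold Penalization," arXiv:0802.0566.

Barrow, D. and Smith, P. (1978): "Asymptotic Properties of Best $L_2[0,1]$ Approximation by Splines with Variable Knots," *Quarterly of Applied Mathematics*, 36, 293–304.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019): "Conditional Quantile Processes Based on Series or Many Regressors," *Journal of Econometrics*, 213, 4–29.

Berman, S. (1964): "Limit Theorems for the Maximum Term in Stationary Sequences," *Annals of Mathematical Statistics*, 35, 502–516.

Cattaneo, M., Farrell, M. and Feng, Y. (2020): "Large Sample Properties of Partitioning-Based Series Estimators," *Annals of Statistics*, 48, 1718–1741.

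Chao, S.-K., Volgushev, S. and Cheng, G. (2017): "Quantile Processes for Semi and Nonparametric Regression," *Electronic Journal of Statistics*, 11, 3272–3331.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013): "Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors," *Annals of Statistics*, 41, 2786–2819.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010): "Quantile and Probability Curves without Crossing," *Econometrica*, 78, 1093–1125.

Coifman, R. and Donoho, D. (1995): "Translation-Invariant De-Noising," in *Wavelets and Statistics*, 125–150. Springer.

Demko, S., Moss, W. and Smith, P. (1984): "Decay Rates for Inverses of Band Matrices," *Mathematics of Computation*, 43, 491–499.

Hall, P. and Marron, J. S. (1987): "Extent to Which Least-Squares Cross-Validation Minimises Integrated Square Error in Nonparametric Density Estimation," *Probability Theory and Related Fields*, 74, 567–581.

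Kida, S. (1979): "Asymptotic Properties of Burgers Turbulence," *Journal of Fluid Mechanics*, 93, 337–377.

Knight, K. (1998): "Limiting Distributions for $L_1$ Regression Estimators under General Conditions," *Annals of Statistics*, 26, 755–770.

Koenker, R. and Bassett, G. (1978): "Regression Quantiles," *Econometrica*, 46, 33–50.

Koenker, R. and Portnoy, S. (1987): "L-Estimation for Linear Models," *Journal of the American Statistical Association*, 82, 851–857.

Maillard, G. (2021): "Local Asymptotics of Cross-Validation in Least-Squares Density Estimation," arXiv:2106.09962.

Molchanov, S., Surgailis, D. and Woyczynski, W. (1995): "Hyperbolic Asymptotics in Burgers' Turbulence and Extremal Processes," *Communications in Mathematical Physics*, 168, 209–226.

Scott, D. (1985): "Averaged Shifted Histograms: Effective Nonparametric Density Estimators in Several Dimensions," *Annals of Statistics*, 13, 1024–1040.

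Zhou, S., Shen, X. and Wolfe, D. (1998): "Local Asymptotics for Regression Splines and Confidence Regions," *Annals of Statistics*, 26, 1760–1782.

## Appendix A: Auxiliary Lemmas

Assumptions 2.1 and 2.2 hold throughout. Positive constants $c,C$ may change between occurrences, and we often omit the level $\tau$.

With $F$ the conditional distribution function, $U_i=F(Y_i|X_i)$ is uniform and independent of $X_i$. Put

$$\psi_i(\tau)=\tau-1\{Y_i\le h_0(X_i,\tau)\}=\tau-1\{U_i\le\tau\}.$$

Let $w=pf_\tau$ and $\|h\|_w^2=\int_0^1h^2w$, and let $\Pi$ be the reproducing kernel of $(\mathcal H_k,\|\cdot\|_w)$. Define

$$b(x)=\int_0^1\Pi(x,y)h_0(y)w(y)\,dy-h_0(x),\qquad e_J(x)=|J|^{-1}\sum_{i\in J}\Pi(x,X_i)\psi_i,$$

$$\mathcal E_k(x,y)=ke^{-ck|x-y|},\qquad\varepsilon_k(x)=k^{-1}+e^{-ck\min(x,1-x)},\qquad\Gamma(s,v)=K(s,s+v)-\bar K(v).$$

Both $\beta$ and $\Gamma(\cdot,v)$ are 1-periodic with mean zero. If $\Psi(x,s)$ is 1-periodic in $s$ and $L$-Lipschitz in $x$, the error bound for Riemann sums gives, for integers $k\ge1$,

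$$\left|\int_0^1\Psi(x,kx)\,dx-\int_0^1\!\!\int_0^1\Psi(x,s)\,ds\,dx\right|\le L/k.\tag{A.1}$$

**Lemma A.1.** *The kernel $K$ is Lipschitz, and it and its first derivatives are bounded by $Ce^{-c|s-t|}$. Uniformly in $k,\tau,x,y$:*

*(i) $|\Pi|\le C\mathcal E_k$ and $|w(x)\Pi(x,y)-kK(kx,ky)|\le C\varepsilon_k(x)\mathcal E_k(x,y)$;*

*(ii) $|b(x)-k^{-m}g_\tau(x)\beta(kx)|\le Ck^{-m}\varepsilon_k(x)$;*

*(iii) $\|b\|_w^2=k^{-2m}\{B(\tau)+O(1/k)\}$ and $\sigma_\tau^2E\,\Pi(X,X)=kS(\tau)+O(1)$.*

*Moreover, $K(s,s+\cdot)\ne K(s',s'+\cdot)$ when $s-s'\notin\mathbb Z$, and $\int_0^1\!\int\Gamma^2\,dv\,ds=1-\theta_m>0$.*

*Proof.* Use as a basis the B-splines on the grid $\mathbb Z/k$ that do not vanish on $(0,1)$. The $m$ B-splines that meet a knot interval are linearly independent there, so the Gram matrix is banded with eigenvalues of order $1/k$. The inverse of a positive definite band matrix, finite or infinite, decays exponentially off the diagonal, with constants depending only on the bandwidth and spectral bounds (Demko, Moss and Smith, 1984). This gives the bounds on $K$, and the bound on $\Pi$ extended to $\mathbb R^2$ through the same basis.

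Write $K_k(x,y)=kK(kx,ky)$. Each of the two kernels reproduces the other, so

$$K_k(x,y)-w(x)\Pi(x,y)=\int_{\mathbb R}K_k(x,z)\Pi(z,y)\{w(z)1_{[0,1]}(z)-w(x)\}\,dz .$$

The factor in braces is bounded by $C|z-x|+C1\{|z-x|\ge\min(x,1-x)\}$. This proves (i).

The projection reproduces polynomials of degree below $m$. Expanding $h_0$ about $x$ and using (i),

$$b(x)=\frac{k^{-m}g_\tau(x)}{m!}\int K(kx,t)(t-kx)^m\,dt+O(k^{-m}\varepsilon_k(x)).$$

Now $t^m-\mathrm{Ber}_m(\{t\})$ is a spline of order $m$. Also $\mathrm{Ber}_m(\{t\})$ is orthogonal to every B-spline, because it has mean zero and B-splines have zero Fourier transform at nonzero integer frequencies. The integral therefore equals $-\mathrm{Ber}_m(\{kx\})$, which proves (ii).

Since $\int\Pi(x,x)w(x)\,dx=k+m-1$, part (i) gives $\int_0^1K(s,s)\,ds=1$. Part (iii) now follows from (i), (ii) and (A.1). As $\int K(s,t)^2dt=K(s,s)$, we also get $\iint\Gamma^2=1-\theta_m$.

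Finally, $K(s,s+\cdot)$ has knots only in $\mathbb Z-s$. If it equalled $K(s',s'+\cdot)$, it would have no knots and would be a decaying polynomial. This is impossible because its integral is one. ∎

Write $W\prec t_n$, or $W=O_\prec(t_n)$, if $P(|W|>n^\epsilon t_n)\le n^{-D}$ for all $\epsilon,D>0$ and all large $n$, uniformly in any parameters. Such bounds are preserved by maxima over polynomially many indices. We use Burkholder's inequality in the following form. If martingale differences $D_i$ are bounded by a power of $n$ and $\sum D_i^2\prec t_n^2$ for a nonrandom $t_n\ge n^{-C}$, then $\sum D_i\prec t_n$.

From now on $c_0k_n\le k\le\bar\kappa$, where $c_0>0$ is arbitrary but fixed, and $J$ is the full sample, a fold or the complement of a fold. In this range $\|b\|_\infty\le C\sqrt{k/n}$.

To obtain uniformity in $\tau$, we use a grid of mesh $n^{-4}$. W.p.a.1 no cell contains two of the $U_i$, and $n^{-1}\sum_i\mathcal E_k(x,X_i)\le C$ for all $x$ and $k$. The second fact follows from Bernstein's inequality for the counts in the knot intervals. Also $\Pi$ and $b$ are Lipschitz in $(x,\tau)$ with constants $O(k^2)$. Moving $\tau$ to the grid thus changes $e_J$ by $O(k/n)$, and changes the linear and quadratic forms in (A.2) and (A.4) below by $O(1)$. Both changes are negligible.

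**Lemma A.2.** *Let $|G(x)|\le C\varepsilon(x)\sqrt{k/n}$ and $|H(x,y)|\le C\varepsilon(x)\mathcal E_k(x,y)$, with $\varepsilon$ bounded. For any bounded nonrandom weights $a_i,a_{il}$, put*

$$\xi_i(x)=a_iG(x)-n^{-1}\sum_{l<i}a_{il}\psi_lH(x,X_l),\qquad\mathcal M(G,H)=2\sum_i\psi_i\xi_i(X_i),$$

*where the two sums may use different levels. Then $\xi_i(x)\prec\varepsilon(x)\sqrt{k/n}$ and $\mathcal M(G,H)\prec\sqrt k\,(\|\varepsilon\|_2+n^{-1/2})$. Shifting the levels in the $\psi$'s by at most $\ell\ge k/n$ changes $\mathcal M$ by $O_\prec(\sqrt{k\ell})$.*

*Proof.* The sum in $\xi_i(x)$ has variance $O(\varepsilon(x)^2k/n)$ and summands $O(\varepsilon(x)k/n)$, so Bernstein's inequality gives the first bound. It also holds at $x=X_i$, which is independent of the earlier data. Since $\sum_i\varepsilon(X_i)^2\prec n\|\varepsilon\|_2^2+1$, Burkholder's inequality gives the second. Under a shift, Bernstein's inequality gives $\Delta\xi_i\prec\sqrt{k\ell/n}$ and $\sum_i(\Delta\psi_i)^2\prec n\ell$, and Burkholder's inequality applies again. ∎

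Expand $\|e_J\|_w^2=|J|^{-2}\sum_{i,l\in J}\psi_i\psi_l\Pi(X_i,X_l)$. Hoeffding's inequality on the diagonal and Lemma A.2 off it give

$$|J|\,\|e_J\|_w^2=kS(\tau)+O_\prec(\sqrt k).\tag{A.2}$$

Put $\eta_k=(kn^{-1/2}\log n)^{1/2}$, which is $o(1)$ uniformly in $k\le\bar\kappa$. Let $\tilde h_J=h_0+b+e_J$ and

$$Q_J(h)=\tfrac12\|h-h_0\|_w^2-|J|^{-1}\sum_{i\in J}\psi_i\,(h-h_0)(X_i).$$

On $\mathcal H_k$ we have $Q_J(h)-Q_J(\tilde h_J)=\frac12\|h-\tilde h_J\|_w^2$.

**Lemma A.3.** *Fix a large $M$. W.p.a.1, for all $\tau,k,J$ and all $h\in\mathcal H_k$ with $\|h-h_0\|_2\le M\sqrt{k/n}$,*

$$|L_J(h)-L_J(h_0)-Q_J(h)|\le C\eta_kk/n,\qquad\|\hat h_{J,k}-\tilde h_J\|_2\le C\eta_k\sqrt{k/n}.$$

*Proof.* Let $\mathcal B$ consist of these $h$ and $h_0$. Lemma A.1 gives $\|\cdot\|_\infty\le C\sqrt k\|\cdot\|_2$ on $\mathcal H_k$. Hence $\|h-h_0\|_\infty\le\bar d:=Ck/\sqrt n$ on $\mathcal B$. With $u_i=Y_i-h_0(X_i)$, the identity of Knight (1998) writes the $i$th loss difference as $-\psi_i(h-h_0)(X_i)+r_i(h)$, where

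$$r_i(h)=\int_0^{(h-h_0)(X_i)}\big(1\{u_i\le t\}-1\{u_i\le0\}\big)\,dt .$$

For $h,h'\in\mathcal B$, we have $|r_i(h)-r_i(h')|\le|h-h'|(X_i)1\{|u_i|\le\bar d\}$. This difference has variance at most $C\bar d\|h-h'\|_2^2$. Its mean is within $C\bar d\sqrt{k/n}\|h-h'\|_2$ of $\frac12\|h-h_0\|_w^2-\frac12\|h'-h_0\|_w^2$.

Apply Bernstein's inequality on $n^{-4}$-nets for $(h,h',\tau)$, whose log-cardinality is $O(k\log n)$. For $\mathrm{Rem}=L_J-L_J(h_0)-Q_J$, w.p.a.1,

$$|\mathrm{Rem}(h)-\mathrm{Rem}(h')|\le C\Big\{\eta_k\sqrt{k/n}\,\|h-h'\|_2+\frac{k\log n}{n}\|h-h'\|_\infty+n^{-3}\Big\}.$$

The middle term absorbs the one $\psi_i$ that may jump within a grid cell. Taking $h'=h_0$ gives the first claim.

For $h,h'\in\mathcal H_k$, the middle term is at most $C\eta_k$ times the first. By (A.2), $\|\tilde h_J-h_0\|_2\le(M/2)\sqrt{k/n}$ w.p.a.1. Thus $L_J(h)>L_J(\tilde h_J)$ on the sphere $\|h-\tilde h_J\|_2=C'\eta_k\sqrt{k/n}$ for large $C'$. By convexity, every minimizer lies inside this sphere. ∎

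From here on, $\mathcal M$ uses the weights defined with (2.1). The selector $\hat k_V(\tau)$ minimizes

$$\mathrm{CV}(k,\tau)=2nV^{-1}\sum_j\{L_{I_j}(\hat h_{I_{-j},k})-L_{I_j}(h_0)\}.$$

For an interior level $\tau$ and $0<\epsilon\le1/30$, define the window $\mathcal W=\{k:|k-k^*(\tau)|\le k_n^{3/4+\epsilon}\}$. Let $M_k=\mathcal M(G_k,H_k)$ at level $\tau$, where

$$G_k(x)=k^{-m}g_\tau(x)\beta(kx),\qquad H_k(x,y)=k\,\Gamma(kx,k(y-x))/w(x).$$

**Lemma A.4.** *(i) For every $\epsilon>0$, $\sup_\tau|\hat k_V(\tau)-k^*(\tau)|=o_p(k_n^{3/4+\epsilon})$.*

*(ii) Fix $T$. There is a random variable $\Xi$ such that w.p.a.1, uniformly over $k\in\mathcal W$ and $|\tau'-\tau|\le T\ell_n$,*

$$\mathrm{CV}(k,\tau')=R(k,\tau')-M_k+\Xi+O(k_n^{2/5}).\tag{A.3}$$

*Proof.* By Lemma A.3, the $j$th loss difference equals $Q_{I_j}(\tilde h_{I_{-j}})+O(\eta_kk/n)$. Since $b$ is orthogonal to $\mathcal H_k$ for the weight $w$,

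$$\mathrm{CV}(k,\tau)=n\|b\|_w^2+n^{-1}\sum_{i,l}a_{il}\psi_i\psi_l\Pi(X_i,X_l)-2\sum_ia_i\psi_ib(X_i)+O(\eta_kk).\tag{A.4}$$

Note that $n^{-1}\sum_ia_{ii}=C_V$. By Lemma A.1(iii) and Hoeffding's inequality, the right side is

$$R(k,\tau)-\mathcal M(b,\Pi)+O(\eta_kk)+O_\prec(1),$$

and $\mathcal M(b,\Pi)\prec\sqrt k$. Hence $\mathrm{CV}/R\to_p1$ uniformly over $\tau$ and $k\ge c_0k_n$.

Any $k<c_0k_n$ has a multiple $k'\in[c_0k_n,2c_0k_n]$, and $\mathcal H_k\subset\mathcal H_{k'}$. Bound each validation loss below by its minimum over $\mathcal H_{k'}$. Lemma A.3 and (A.2) give

$$\mathrm{CV}(k,\tau)\ge k_n\{B(\tau)(2c_0)^{-2m}-Cc_0-o_p(1)\},$$

with $C$ independent of $c_0$. For small $c_0$ this exceeds $2R(k^*(\tau),\tau)$. So $\hat k_V/k^*\to_p1$ uniformly.

For $k$ of order $k_n$, we have $\eta_kk\prec k_n^{1/4}$ because $n\ge k_n^5$. In the same range, $R(k,\tau)-R(k^*,\tau)\ge c(k-k^*)^2/k_n$. Comparing this with the $O_\prec(\sqrt{k_n})$ noise proves (i).

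For (ii), let $\bar H(x,y)=k^*\bar K(k^*(y-x))/w(x)$ and $\Xi=-\mathcal M(0,\bar H)$, both at level $\tau$. Take $b$ and $\Pi$ at level $\tau'$. By Lemma A.1, the pair $(b-G_k,\ \Pi-H_k-\bar H)$ satisfies Lemma A.2 with $\varepsilon=\varepsilon_k+k_n^{-1/4+\epsilon}$. It contributes $O_\prec(k_n^{1/4+\epsilon})$. Shifting the level of the $\psi$'s from $\tau'$ to $\tau$ contributes $O_\prec(k_n^{3/8})$. ∎

**Lemma A.5.** *Uniformly over $k\ne k'$ in $\mathcal W$, $EM_k^2=k^*\gamma_\tau\{1+O(k_n^{-1/5})\}$ and*

$$|\mathrm{corr}(M_k,M_{k'})|\le\min\{r_0,\ C|k-k'|^{-1}+Ck_n^{-1/5}\}$$

*for large $n$, where $r_0<1$ does not depend on $\epsilon$.*

*Proof.* By orthogonality of the summands,

$$EM_kM_{k'}=4nA_1\sigma_\tau^2E[G_kG_{k'}]+2A_2\sigma_\tau^4E[(H_kH_{k'})(X_1,X_2)].$$

Substitute $v=k(y-x)$ in the second term. Use $k/k^*,k'/k^*=1+O(k_n^{-1/5})$ and $n(k^*)^{-2m}=k^*C_VS/(2mB)$. This gives

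$$EM_kM_{k'}/k^*=\int_0^1\Psi(x,kx,k'x)\,dx+O(k_n^{-1/5}),$$

$$\Psi(x,s,s')=\frac{2A_1C_V\sigma_\tau^2S}{mB}\,g_\tau(x)^2p(x)\beta(s)\beta(s')+\frac{2A_2\sigma_\tau^4}{f_\tau(x)^2}\int\Gamma(s,v)\Gamma(s',v)\,dv .$$

Let $d=k'-k$. The function $\Psi(x,s,s+dx)$ is $C(1+|d|)$-Lipschitz in $x$. By (A.1),

$$EM_kM_{k'}/k^*=\gamma(d)+O(k_n^{-1/5}),\qquad\gamma(d)=\iint\Psi(x,s,s+dx)\,ds\,dx,$$

and $\gamma(0)=\gamma_\tau\ge c$. Since $\Psi$ has mean zero in $s'$, another use of (A.1) gives $|\gamma(d)|\le C/|d|$.

The representation $\gamma(d-d')=\iint\Psi(x,s+d'x,s+dx)\,ds\,dx$ shows that $\gamma$ is an autocovariance function. The triangle inequality for the corresponding stationary sequence gives

$$\gamma(0)-|\gamma(jd)|\le j^2\{\gamma(0)-|\gamma(d)|\}.$$

Fix $j$ with $C/j\le\gamma(0)/2$. Then $|\gamma(d)|\le\{1-1/(2j^2)\}\gamma(0)$ for $d\ne0$. ∎

Now take finitely many distinct interior levels, and let $\mathcal J$ be the disjoint union of their windows. At each level define $\vartheta$ by $\delta_n\{1-\Phi(\vartheta)\}=1$, so that $\vartheta^2\sim\frac32\log k_n$. For $\alpha\in\mathcal J$, put

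$$\bar M_\alpha=M_\alpha/(EM_\alpha^2)^{1/2},\qquad z_\alpha=\vartheta(\bar M_\alpha-\vartheta).$$

Let $z_\alpha^0$ be defined in the same way from independent standard normals.

**Lemma A.6.** *Let $\epsilon$ be small enough. Let $\varphi_\alpha=\chi_\alpha^{100}$, where the $\chi_\alpha\ge0$ vanish on $(-\infty,-C]$ and have uniformly bounded derivatives of orders $0$ to $3$. Then*

$$E\exp\Big\{-\sum_\alpha\varphi_\alpha(z_\alpha)\Big\}-E\exp\Big\{-\sum_\alpha\varphi_\alpha(z^0_\alpha)\Big\}\to0 .$$

*Proof.* We combine a smooth-function comparison in the spirit of Chernozhukov, Chetverikov and Kato (2013) with the normal comparison argument of Berman (1964).

Write the first exponential as $\mathcal F(\bar M)$. For $j\le3$ we have $|\varphi_\alpha^{(j)}|\le C\varphi_\alpha^{0.97}$, so Hölder's inequality gives

$$\sum_\alpha|\varphi_\alpha^{(j)}|\le C|\mathcal J|^{0.03}\Big(\sum_\alpha\varphi_\alpha\Big)^{0.97}.$$

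The absolute values of all second and third partial derivatives of $\mathcal F$ therefore sum to $O(\vartheta^3|\mathcal J|^{0.09})=O(k_n^{1/10})$.

*Step 1: Gaussian approximation.* The vector $\bar M$ is a sum of martingale differences $D_i$ with $\|D_i\|_\infty\prec n^{-1/2}$. Each entry of the conditional covariance of $D_i$ equals a nonrandom $O(1/k_n)$ factor times $\int\xi_{i\alpha}\xi_{i\alpha'}p$.

Expand this integral. Its linear part in the $\psi_l$ has coefficients $O(n^{-1}\sqrt{k_n/n})$. Its quadratic part has a kernel bounded by $Cn^{-2}\mathcal E_k$. Apply Lemma A.2 to the linear and off-diagonal terms, and Hoeffding's inequality to the diagonal. The integral is then within $O_\prec(\sqrt{k_n}/n)$ of its mean. So the conditional covariance is entrywise within $O_\prec(n^{-1}k_n^{-1/2})$ of $ED_iD_i'$.

Take $N_i\sim N(0,ED_iD_i')$, independent of each other and of the data. Replace $D_i$ by $N_i$ for $i=n,\dots,1$, expanding $\mathcal F$ each time about $\sum_{l<i}D_l+\sum_{l>i}N_l$. The first-order terms have mean zero. The second- and third-order terms total at most

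$$k_n^{1/10+o(1)}(k_n^{-1/2}+n^{-1/2})\to0 .$$

We may thus replace $\bar M$ by a Gaussian vector $N$ with the same correlations $r_{\alpha\alpha'}$.

*Step 2: the correlations.* For indices at distinct levels $\tau$ and $\tau'$,

$$EM_\alpha M_{\alpha'}=4\,\mathrm{cov}(\psi_1(\tau),\psi_1(\tau'))\sum_iE[\xi_{i\alpha}(X_i)\xi_{i\alpha'}(X_i)].$$

The Cauchy–Schwarz inequality gives $|r_{\alpha\alpha'}|\le\mathrm{corr}(\psi_1(\tau),\psi_1(\tau'))<1$. After enlarging $r_0$, all off-diagonal correlations are at most $r_0<1$ in absolute value.

Let $\mathcal A$ be any set of $L$ indices from one window. By Lemma A.5, its correlation matrix has absolute row sums, and hence norm, at most $C(\log2L+Lk_n^{-1/5})$. For any $\alpha\in\mathcal J$, applying Cauchy–Schwarz to $\mathrm{cov}(N_\alpha,\sum_{\mathcal A}r_{\alpha\alpha'}N_{\alpha'})$ gives

$$\sum_{\alpha'\in\mathcal A}r_{\alpha\alpha'}^2\le C(\log2L+Lk_n^{-1/5}).$$

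Hence each $\alpha$ has only $O(1)$ partners with $|r_{\alpha\alpha'}|>0.01$, and $\sum_{\alpha'}|r_{\alpha\alpha'}|\le C|\mathcal J|k_n^{-1/10}$.

*Step 3: decorrelation.* Let $N^0$ be an independent standard normal vector, and put $N^t=\sqrt tN+\sqrt{1-t}N^0$. Gaussian integration by parts gives

$$|E\mathcal F(N)-E\mathcal F(N^0)|\le\sum_{\alpha\ne\alpha'}|r_{\alpha\alpha'}|\sup_tE|\partial_\alpha\partial_{\alpha'}\mathcal F(N^t)| .$$

The derivative is $O(\log n)$, and it vanishes unless both coordinates exceed $(1-o(1))(\frac32\log k_n)^{1/2}$. The Gaussian tail bound for their sum shows that its expectation is at most $k_n^{-1.5/(1+|r_{\alpha\alpha'}|)+o(1)}$. By Step 2, the total is at most

$$k_n^{3/4+\epsilon-1.5/(1+r_0)+o(1)}+k_n^{3/2+2\epsilon-1/10-1.5/1.01+o(1)},$$

which tends to zero for small $\epsilon$. ∎

For $\zeta$ in a compact interval $\Lambda\subset(0,\infty)$, define

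$$Z_n^x(\tau,s,\zeta)=\zeta^{-m}g_\tau(x)\beta(s)+\frac{\zeta}{p(x)f_\tau(x)}\sqrt{\frac{k_n}{n}}\sum_i\psi_i(\tau)K\big(s,s+\zeta k_n(X_i-x)\big).$$

**Lemma A.7.** *(i) Uniformly over $\tau$, $k/k_n\in\Lambda$ and $\min(x,1-x)\ge k_n^{-1/2}$,*
$$k_n^m\{\hat h_k(x,\tau)-h_0(x,\tau)\}=Z_n^x(\tau,\{kx\},k/k_n)+o_p(1).$$
*The left side is $O_p(n^\epsilon)$ uniformly over all $x\in[0,1]$, for every $\epsilon>0$.*

*(ii) Each moment of $\sup|Z_n^x|$ is bounded uniformly in $n$ and $x$. For fixed $x\in(0,1)$, $Z_n^x$ converges weakly in the uniform norm to a continuous Gaussian field, which equals $\mathbb G$ at $\zeta=\lambda_\tau$.*

*Proof.* Note that $k_n^m=\sqrt{n/k_n}$. Lemma A.3 gives $k_n^m\|\hat h_k-\tilde h\|_\infty\le C\sqrt k\,\eta_k\to0$. By Lemma A.1 and Bernstein's inequality, $k_n^m(b+e)(x)$ is $O_\prec(1)$ and is within $O_\prec(\varepsilon_k(x))$ of $Z_n^x$. A polynomial grid in $x$ makes these bounds uniform. This proves (i).

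For (ii), put

$$W_n(v,\tau)=\sqrt{k_n/n}\sum_i\psi_i(\tau)\big[1\{k_n(X_i-x)\le v\}-1\{X_i\le x\}\big].$$

Integration by parts writes the normalized sum in $Z_n^x$ as $-\int W_n(v,\tau)\,\partial_vK(s,s+\zeta v)\,dv$.

Given the $X_i$, $W_n(v,\cdot)$ is $\pm(k_nN_v/n)^{1/2}$ times a uniform empirical process based on $N_v$ observations. Here $N_v$ is binomial with mean $O(n|v|/k_n)$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds each $L_q$ norm of $\sup_\tau|W_n(v,\tau)|$ by $C_q(1+|v|)$. Donsker's theorem gives asymptotic equicontinuity in $\tau$ for each $v$.

The derivative $\partial_vK(s,s+\zeta v)$ is bounded by $Ce^{-c|v|}$. By dominated convergence, it is continuous in $(s,\zeta)$ as an element of $L_1((1+|v|)dv)$. The moment bounds and the asymptotic equicontinuity of $Z_n^x$ follow. Its summands are $O(\sqrt{k_n/n})$, so the Lindeberg theorem gives the finite-dimensional limits. ∎

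## Appendix B: Proofs of the Main Results

**Proof of Theorem 2.1.** Put $y_k=(k-k^*(\tau))/\delta_n$. The phases $\{kx\}$ are equidistributed on $\mathbb S_x$ uniformly over long blocks of integers, and $\delta_nP(z_k^0>z)\to e^{-z}$. The independent points $(y_k,z_k^0,\{kx\})$ therefore converge on $\mathbb R\times(-\infty,\infty]\times\mathbb S_x$ to the Poisson process of Section 2.

Any nonnegative continuous test function with compact support can be approximated from above and below by functions allowed in Lemma A.6. So the Laplace functionals of the points $(y_k,z_k,\{kx\})$ have the same limit. This holds jointly over distinct levels, with independent limits.

To control distant points, take a smooth $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Apply Lemma A.6 with $\chi_k(z)=\chi(z-y_k^2/8)1\{|y_k|>M\}$. Since $\delta_nP(z_k^0>z)\le e^{-z}$ for $z\ge0$, we obtain for large $M$

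$$\limsup_nP\big(z_k>y_k^2/8\text{ for some }k\in\mathcal W\text{ with }|y_k|>M\big)\le C\int_{|y|>M}e^{-y^2/8}dy.\tag{B.1}$$

Next, $\partial_k^2R(k^*,\tau)=(2m+1)C_VS(\tau)/k^*$ and $k^*(\tau+t\ell_n)=k^*(\tau)+\delta_n\{\nu_\tau t+o(1)\}$. Multiply (A.3) by $-\vartheta/\sqrt{k^*\gamma_\tau}$ and use Lemmas A.4(i) and A.5. W.p.a.1, for all $|t|\le T$, $\hat k_t$ maximizes over $\mathcal W$ a score of the form

$$z_k-\tfrac12\{1+o(1)\}\{y_k-\nu_\tau t+o(1)\}^2+o(1),\tag{B.2}$$

where the errors are uniform in $k$ and $t$.

By (B.1), with probability arbitrarily close to one, only points in a fixed box $\{|y|\le M,\ z\ge-M'\}$ can attain the maximum. By Skorokhod's representation, we may assume that these finitely many points converge.

In the limit, the following hold almost surely: the $y$-coordinates are distinct, no three scores tie at any $t$, and the maximizer is unique at each prespecified $t$. A point that is maximal somewhere on $[0,T]$ is thus the unique maximizer at some $t$ in that interval. Every other point stays strictly below the maximum throughout. This proves (i) and the convergence statements in (ii).

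It remains to compute the limiting probability. The points that beat $(y,z)$ at time $0$ or at time $t_0$ have total intensity

$$e^{-z}\int\max\left\{\frac{\phi(y')}{\phi(y)},\frac{\phi(y'-t_0)}{\phi(y-t_0)}\right\}dy'=e^{-z}\left[\frac{\Phi(y)}{\phi(y)}+\frac{\Phi(t_0-y)}{\phi(t_0-y)}\right].$$

Integrating the probability that there are none against $e^{-z}dz\,dy$ gives the formula. Negative $\nu_\tau$ is handled by reflection. ∎

For the remaining proofs, let $\hat s(\tau)=\{\hat k_V(\tau)x\}$ and $Z_n(\tau,s)=Z_n^x(\tau,s,\lambda_\tau)$. Lemmas A.4(i) and A.7 give, uniformly in $\tau$,

$$k_n^m\{\hat h(x,\tau)-h_0(x,\tau)\}=Z_n(\tau,\hat s(\tau))+o_p(1).\tag{B.3}$$

For any continuous $\Psi$ on $\mathcal T\times\mathbb S_x$ and any bounded $\omega$,

$$\int\omega(\tau)\Big[\Psi(\tau,\hat s(\tau))-\int\Psi(\tau,s)\,\mathbb U_x(ds)\Big]d\tau\to_p0.\tag{B.4}$$

Indeed, the second moment of the left side is a double integral over $(\tau,\tau')$. Its integrand is bounded, and it tends to zero at distinct interior levels by Theorem 2.1(i).

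**Proof of Theorem 2.2.** By (B.4), the graph of $\hat s$ meets any given nonempty open subset of $\mathcal T\times\mathbb S_x$ w.p.a.1. Together with (B.3) and the equicontinuity of $Z_n$, this proves (i).

Since $\partial_\tau h_0=1/f_\tau\ge c$ and $\sup|Z_n|=O_p(1)$, crossing requires $\tau'-\tau=O_p(k_n^{-m})$. Equicontinuity then gives

$$k_n^m\mathcal C_n(x)\le\sup_{\tau,s,s'}\{Z_n(\tau,s)-Z_n(\tau,s')\}+o_p(1).\tag{B.5}$$

With a common $\tilde k$, the two fits share the same phase and the same $\zeta$. The same argument applied to $Z_n^x$ then proves (iii).

For the reverse of (B.5), fix an interior $\tau$ with $\nu_\tau\ne0$ and nonempty open sets $O,O'\subset\mathbb S_x$. The staircase has infinitely many steps in each direction, with i.i.d. marks. For large $T$, with probability close to one, two consecutive steps within $[0,T]$ therefore have marks in $O$ and $O'$, in that order. On a short interval around the jump between them, all other points stay strictly below the maximum.

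By (B.2), with limiting probability close to one, there is then an interval of levels within $T\ell_n$ of $\tau$ on which $\hat k_V$ takes only two values. It equals $k$ at the left end and $k'$ at the right end, where $\{kx\}\in O$ and $\{k'x\}\in O'$. Subdividing the interval gives $\tau_1<\tau_2\le\tau_1+1/n$ with $\hat k_V(\tau_1)=k$ and $\hat k_V(\tau_2)=k'$. The true quantile changes by only $O(1/n)$ between these levels. As $T$ is arbitrary, (B.3) yields

$$k_n^m\mathcal C_n(x)\ge\inf_{s\in O,\,s'\in O'}\{Z_n(\tau,s)-Z_n(\tau,s')\}-o_p(1).$$

Levels with $\nu_\tau\ne0$ are dense by hypothesis. Using finer and finer finite families of triples $(\tau,O,O')$ shows that (B.5) is an equality up to $o_p(1)$. This gives the limit in (ii).

For $s\ne s'$, the normal variable $\mathbb G(\tau,s)-\mathbb G(\tau,s')$ is nondegenerate by Lemma A.1. The limit is at least its absolute value, so it is almost surely positive. ∎

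**Proof of Theorem 2.3.** By Lemma A.7, with probability close to one, $Z_n$ is uniformly close to a member of a fixed finite set of continuous functions. Hence (B.4) also holds with $Z_n$ in place of $\Psi$. This step needs no independence between $Z_n$ and $\hat s$. By (B.3),

$$k_n^m\{\hat\mu(x)-\mu_0(x)\}=\iint\omega(\tau)Z_n(\tau,s)\,\mathbb U_x(ds)\,d\tau+o_p(1).\tag{B.6}$$

The right side converges in distribution to the same integral of $\mathbb G$, which is normal. For irrational $x$, averaging over $s$ turns $\beta$ into $0$ and $K(s,s+\cdot)$ into $\bar K$. This gives mean zero and variance (2.2). For denominator $q$, the multiplication formula for Bernoulli polynomials gives $q^{-1}\sum_{j=0}^{q-1}\beta(j/q)=q^{-m}\beta(0)$. ∎

**Proof of Theorem 2.4.** Take $\Lambda$ with the range of $\lambda_\tau$ in its interior. Define

$$T_n(x)=\int\omega(\tau)Z_n^x\big(\tau,\{\hat k_V(\tau)x\},\hat k_V(\tau)/k_n\big)d\tau,\qquad\bar T_n(x)=\int\!\!\int_0^1\omega(\tau)Z_n^x(\tau,s,\lambda_\tau)\,ds\,d\tau .$$

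Set $T_n=0$ if $\hat k_V/k_n$ leaves $\Lambda$, an event of vanishing probability. Lemma A.7 gives $\|k_n^m(\hat\mu-\mu_0)-T_n\|_2=o_p(1)$, since the boundary strips have width $k_n^{-1/2}$.

By (B.6), $T_n(x)-\bar T_n(x)\to_p0$ for almost every $x$. All moments are uniformly bounded, so $E\|T_n-\bar T_n\|_2^2\to0$. For distinct interior $x$ and $x'$, the Lindeberg theorem shows that $\bar T_n(x)$ and $\bar T_n(x')$ converge to independent normals with variances $\Omega(x)$ and $\Omega(x')$. By dominated convergence, $\|\bar T_n\|_2^2$ has mean tending to $E\Omega(X)$ and variance tending to zero. This proves the first claim.

In the location model, $f_\tau$ does not depend on $x$ and $g_\tau=g$ does not depend on $\tau$. Put $a=1/(2m+1)$, $B_0=E[g^2]\int_0^1\beta^2$ and $\varsigma_\tau=\sigma_\tau/f_\tau$. Then

$$\lambda_\tau=(2mB_0/C_V)^a\varsigma_\tau^{-2a}.$$

Let $\pi$ be the measure on $\mathcal T^2$ with density $\omega(\tau)\omega(\tau')\,\mathrm{corr}(\psi_1(\tau),\psi_1(\tau'))$. It is nonnegative with mass at most one. Put $\Sigma=\int\varsigma_\tau\varsigma_{\tau'}\,d\pi$.

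By Cauchy–Schwarz, the bracket in (2.2) is at most $\theta_m\sqrt{\lambda_\tau\lambda_{\tau'}}$. Hölder's inequality then gives

$$E\Omega(X)\le\theta_m\Big(\frac{2mB_0}{C_V}\Big)^a\int(\varsigma_\tau\varsigma_{\tau'})^{1-a}d\pi\le\theta_m\Big(\frac{2mB_0}{C_V}\Big)^a\Sigma^{1-a}.\tag{B.7}$$

Both inequalities become equalities in the limit as $\omega$ concentrates at a point.

For the oracle, note that $b$ and $\Pi^0=f_\tau\Pi$ do not depend on $\tau$, and that $b$ is orthogonal to $\mathcal H_k$ in $L_2(p)$. By Lemma A.3, up to an $L_2$ error of $O(\eta_k\sqrt{k/n})$,

$$\hat\mu_k-\mu_0=b+n^{-1}\sum_i\Pi^0(\cdot,X_i)\int\frac{\omega(\tau)\psi_i(\tau)}{f_\tau}\,d\tau .$$

The last integrals are bounded, centered and independent of the $X_i$, with variance $\Sigma$. The argument for (A.2) therefore gives, uniformly over $c_0k_n\le k\le\bar\kappa$,

$$\|\hat\mu_k-\mu_0\|_2^2=\{1+o_p(1)\}(B_0k^{-2m}+\Sigma k/n).$$

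For $k<c_0k_n$, $\hat\mu_k$ lies in some $\mathcal H_{k'}$ with $k'\in[c_0k_n,2c_0k_n]$. Its loss is thus at least $\{1-o(1)\}B_0(2c_0k_n)^{-2m}$, so these $k$ are irrelevant when $c_0$ is small. Minimizing over $k$ gives

$$k_n^{2m}\min_{k\in\mathcal K}\|\hat\mu_k-\mu_0\|_2^2\to_p\frac{2m+1}{2m}(2mB_0)^a\Sigma^{1-a}.$$

Dividing (B.7) by this limit proves (2.3). ∎
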